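\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Snew}{S^{\mathrm{new}}}

\begin{document}

\title{A Short Proof of Convergence to Generalized Nash Equilibrium for Multi-Agent Dual Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Multi-agent dual policy iteration is a method of Li and Azizan for cooperative Markov games with a safety constraint at every state. Their main theorem says that it converges to a generalized Nash equilibrium, both for the reward inside a learned controlled invariant set (CIS) and for a two-fold objective on the whole state space. Their proof analyzes the safety and task iterations separately and then links them by comparing trajectories. We give a short, self-contained proof of the full theorem from one-step inequalities. The two iterations are a single procedure run on two different sets, and its analysis reduces to inspecting one extremal state. The link between them is the observation that the safety value vanishes on the CIS, so that task updates cannot change it. The proof needs no fixed-point theorem, Bellman optimality equation, or auxiliary policy. It gives convergence in finitely many iterations for every choice of agent orders.
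\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), several agents control one system and share one reward. Safety-critical applications also require a constraint to hold along the entire trajectory. For this setting, Li and Azizan \cite{li2024marl} proposed multi-agent dual policy iteration. It maintains a safety policy, which certifies a controlled invariant set (CIS), and a task policy, which collects reward inside that set and follows the safety policy outside it. Both policies are improved one agent at a time. Their main result \cite[Theorem~2]{li2024marl} states that the task policy converges to a generalized Nash equilibrium of two problems. One is the game induced on the final CIS. The other has a two-fold objective, which counts reward inside the CIS and safety outside it.

The proof in \cite{li2024marl}, the only one we know of, has three parts. First, the safety iteration is treated with the contraction mapping theorem, an infinite expansion of nested minima, and an upper bound from a Bellman optimality equation. Second, two propositions show that the induced game and its updates are well defined, and the task iteration is treated with another infinite expansion and another optimality equation. Third, for a deviation started outside the CIS, an auxiliary safety policy is constructed, and trajectories are compared before and after they enter the CIS.

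This paper proves the same theorem, under the same assumptions, with two short lemmas and a two-paragraph argument. No earlier result is invoked. The simplifications are the following.
\begin{itemize}
    \item We describe both iterations as one procedure, a \emph{sweep} on a set that the policy maps into itself, and analyze it once (Lemma~\ref{lem:sweeps}). No intermediate induced games or optimal value functions are needed.
    \item We obtain every comparison of values from a calculation at one extremal state (Lemma~\ref{lem:comparison}). It replaces the contraction argument and both infinite expansions. It also supplies the passage from optimality of single actions to optimality of policies, which \cite{li2024marl} states without further argument.
    \item We replace the auxiliary policy and the trajectory comparison by the one-step relation~\eqref{eq:link}. Inside the CIS all of its terms are zero, and outside it is the stopping condition of the safety iteration.
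\end{itemize}

\section{Related Work}

\textbf{Policy iteration} and the proof of its termination from monotonicity and finiteness go back to Howard \cite{howard1960}. Denardo \cite{denardo1967} extends discounted dynamic programming to monotone contractions; see also \cite{bertsekas2018abstract}. Lemma~\ref{lem:comparison} is the standard comparison principle of that theory, and we prove it by the familiar maximum-principle argument. Bertsekas \cite{bertsekas2019rollout} introduces agent-by-agent policy iteration and proves finite convergence for additive costs and product action sets. Lemma~\ref{lem:sweeps} adapts his argument. In \cite{bertsekas2020vi}, he treats agent-by-agent value iteration and optimistic policy iteration for monotone contractions with coupled action sets. Those results assume that distinct policies have distinct values, which safety values need not satisfy.

\textbf{Safe RL} with a pair of safety and task policies appears in Li et al. \cite{li2024dual}, who study the two-fold objective in zero-sum games using monotone contractions and state-dependent action sets. Yang et al. \cite{yang2023feasible} give a single-agent policy iteration whose feasible region expands monotonically. Rao et al. \cite{rao2026unified} combine safety and reward in one Bellman operator and analyze a different, two-timescale algorithm. That a discounted safety value of the present kind vanishes on the safe set is known from Xue and Zhan \cite{xue2022}. Theiler and Kantaros \cite{theiler2026} show that this flatness is unavoidable for an exact safety value with a stationary contractive backup.

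Our contribution is the way these classical facts are combined to prove the theorem of \cite{li2024marl}. In particular, flatness, usually regarded as a drawback, is what connects the two iterations here. We retain two ideas from \cite{li2024marl}: the safety policy settles first, and growth of the CIS keeps the task policy feasible.

\section{Multi-Agent Dual Policy Iteration}

This section develops the two lemmas, recalls the optimization problems, and proves the convergence theorem. The model, the problems, and the algorithm are those of \cite{li2024marl}.

\begin{definition}[state-wise-constrained cooperative Markov game]
The game has a finite state set $\X$ and $n$ agents with finite nonempty action sets $\U_i$, whose product is $\U$. It is specified by dynamics $f:\X\times\U\to\X$, a reward $r:\X\times\U\to\mathbb{R}$, a constraint function $h:\X\to\mathbb{R}$, discount factors $\gamma,\gamma_h\in(0,1)$, and an initial distribution $d$. The safety requirement is $h\geq0$.
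\end{definition}

A (joint) policy is a map $\pi=(\pi_1,\dots,\pi_n):\X\to\U$, so there are finitely many policies. The subscript $-i$ denotes all agents other than $i$. A \emph{deviation} from a joint action or policy changes the component of at most one agent. A policy $\pi$ \emph{preserves} a set $D\subseteq\X$ if $f(x,\pi(x))\in D$ for all $x\in D$.

\subsection{Controlled Invariant Set and Sequential Updates}

\begin{definition}[value functions and controlled invariant set]
For a policy $\pi$, let $x_0=x$ and $x_{t+1}=f(x_t,\pi(x_t))$. Its value, safety value, and CIS are
\begin{align*}
    V^\pi(x)&=\sum_{t\geq0}\gamma^t r(x_t,\pi(x_t)),\\
    V_h^\pi(x)&=\inf_{t\geq0}\gamma_h^{t+1}h(x_t),\\
    S^\pi&=\{x\in\X\mid V_h^\pi(x)\geq0\}.
\end{align*}
\end{definition}

Thus $x\in S^\pi$ exactly when $h(x_t)\geq0$ for all $t$. In particular, $\pi$ preserves $S^\pi$. Since $\gamma_h^{t+1}h(x_t)\to0$, we have $V_h^\pi\leq0$ everywhere, and so
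\begin{equation}
    \label{eq:flat}
    h\geq0\quad\text{and}\quad V_h^\pi=0\qquad\text{on }S^\pi.
\end{equation}

Given $W:\X\to\mathbb{R}$, define the \emph{scores} of a joint action by
\begin{align*}
    Q(x,u;W)&=r(x,u)+\gamma W(f(x,u)),\\
    Q_h(x,u;W)&=\gamma_h\min\{h(x),W(f(x,u))\}.
\end{align*}
From now on, $(v,q)$ stands for either $(V,Q)$ or $(V_h,Q_h)$. The two pairs share two properties. Separating the term $t=0$ in the definition of the value gives
\begin{equation}
    \label{eq:consistency}
    v^\pi(x)=q(x,\pi(x);v^\pi).
\end{equation}
Also, for any $x,u,W,W'$ there is $c\in[0,1)$ with
\begin{equation}
    \label{eq:slope}
    q(x,u;W')-q(x,u;W)=c\,(W'-W)(f(x,u)).
\end{equation}
For $Q$, take $c=\gamma$. For $Q_h$, some $c\in[0,\gamma_h]$ works, because $\min\{a,b'\}-\min\{a,b\}$ lies between $0$ and $b'-b$.

\begin{lemma}[comparison principle]
\label{lem:comparison}
Let $\sigma$ be a policy that preserves $D$, and let $W:\X\to\mathbb{R}$. If $q(x,\sigma(x);W)\leq W(x)$ for all $x\in D$, then $v^\sigma\leq W$ on $D$. The same holds with both inequalities reversed.
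\end{lemma}

\begin{proof}
We may assume $D\neq\varnothing$. Let $x$ maximize $\Delta=v^\sigma-W$ over $D$, and put $u=\sigma(x)$, so that $f(x,u)\in D$. By \eqref{eq:consistency}, the hypothesis, and \eqref{eq:slope},
\begin{align*}
    \Delta(x)&\leq q(x,u;v^\sigma)-q(x,u;W)\\
    &=c\,\Delta(f(x,u))\leq c\,\Delta(x).
\end{align*}
As $c<1$, this forces $\Delta(x)\leq0$. For the reversed statement, take a minimizer and reverse each inequality.
\end{proof}

With $D=\X$, the lemma also shows that $v^\pi$ is the only solution of \eqref{eq:consistency}. Hence the evaluation steps of \cite{li2024marl}, which solve that equation, return $v^\pi$. An evaluation followed by an improvement is the following operation.

\begin{definition}[sweep]
Let $\pi$ preserve $D$, and fix an order of the agents. A \emph{$q$-sweep of $\pi$ on $D$} starts from $u=\pi(x)$ at each $x\in D$. Each agent $i$ in turn replaces $u_i$ by a maximizer of $q(x,(a,u_{-i});v^\pi)$ among the \emph{candidates}
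\begin{equation*}
    \{a\in\U_i\mid f(x,(a,u_{-i}))\in D\}.
\end{equation*}
The final $u$ is the new action at $x$. Actions outside $D$ are unchanged.
\end{definition}

We have $f(x,u)\in D$ at the start and after each replacement, so the current $u_i$ is always a candidate. Hence the sweep is well defined, its output preserves $D$, and the score never decreases during it.

Li and Azizan assume a tie-breaking rule that keeps the policies from oscillating when the values do not improve. In our terms, their assumption reads:
\begin{itemize}
    \item[(T)] If the values on $D$ stay constant along successive $q$-sweeps on $D$, then the policy changes only finitely often.
\end{itemize}
Both usual rules satisfy (T), since the scores of the candidates are fixed along such sweeps. Under the rule suggested in \cite{li2024marl}, an agent keeps its action if it is a maximizer, so every change raises the score. If agents instead choose the maximizer of least index, every change either raises the score, or keeps it and lowers the sum of the indices. In both cases a state never returns to a joint action it has left.

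\begin{lemma}[convergence of sweeps]
\label{lem:sweeps}
Let $\pi^0$ preserve $D$, and let $\pi^{j+1}$ be a $q$-sweep of $\pi^j$ on $D$ for $j\geq0$. Then $v^{\pi^j}$ is non-decreasing in $j$ on $D$. Under \textup{(T)}, the sequence $\pi^j$ is eventually equal to a policy $\bar\pi$ that preserves $D$, and
\begin{equation}
    \label{eq:stop}
    q(x,u;v^{\bar\pi})\leq v^{\bar\pi}(x)
\end{equation}
for all $x\in D$ and all deviations $u$ from $\bar\pi(x)$ with $f(x,u)\in D$.
\end{lemma}

\begin{proof}
The score does not decrease during a sweep, so \eqref{eq:consistency} gives $q(x,\pi^{j+1}(x);v^{\pi^j})\geq v^{\pi^j}(x)$ on $D$. By Lemma~\ref{lem:comparison}, $v^{\pi^{j+1}}\geq v^{\pi^j}$ on $D$. There are finitely many policies, so the values on $D$ are eventually constant, and by (T) so is the policy. Each agent moves once per sweep. Hence, in a sweep that leaves $\bar\pi$ unchanged, agent $i$ faces $\bar\pi_{-i}(x)$ and selects $\bar\pi_i(x)$ as a maximizer. By \eqref{eq:consistency}, this is \eqref{eq:stop}.
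\end{proof}

\subsection{Constrained Optimization Problem Formulation}

The safety iteration of \cite{li2024marl} consists of repeated $Q_h$-sweeps on $\X$, a set that every policy preserves. By Lemma~\ref{lem:sweeps}, each run has a limit $\pi_h^*$. Write $V_h^*$ for its safety value and $S^*$ for its CIS. The shared constraint is $V_h^*(f(x,\pi(x)))\geq0$ for all $x\in S^*$, so the feasible set is
\begin{equation*}
    \F=\{\pi\mid\pi\text{ preserves }S^*\}.
\end{equation*}
The \emph{induced game}, defined when $S^*\neq\varnothing$, is the problem
\begin{equation}
    \label{eq:induced}
    \max_{\pi\in\F}\ \sum_{x\in S^*}d_{\mathrm{c}}(x)V^\pi(x),
\end{equation}
where $d_{\mathrm{c}}$ is the restriction of $d$ to $S^*$. The problem with the \emph{two-fold objective} is
\begin{equation}
    \label{eq:twofold}
    \max_{\pi\in\F}\ \sum_{x\in S^*}d(x)V^\pi(x)+\sum_{x\notin S^*}d(x)V_h^\pi(x).
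\end{equation}

\begin{definition}[generalized Nash equilibrium \cite{facchinei2010,li2024marl}]
A policy in $\F$ is a generalized Nash equilibrium of \eqref{eq:induced} or \eqref{eq:twofold} if none of its deviations in $\F$ has a larger objective in that problem.
\end{definition}

\subsection{Iteration Scheme}

Algorithm~\ref{alg:dual} is \cite[Algorithm~2]{li2024marl} written with sweeps. The candidates in Line~\ref{line:task} form the invariant action sets of that paper, because $f(x,u)\in\Snew$ means $V_h^{\pi_h}(f(x,u))\geq0$. There, the agents are shuffled at random before each sweep. Here, any orders are allowed.

\begin{algorithm}[t]
    \caption{Multi-agent dual policy iteration \cite{li2024marl}}
    \label{alg:dual}
    \KwIn{safety policy $\pi_h$, task policy $\pi\leftarrow\pi_h$, set $S\leftarrow\varnothing$, integer $k\geq1$.}
    \For{each iteration}{
        Apply $k$ successive $Q_h$-sweeps on $\X$ to $\pi_h$.\label{line:safety}

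        Set $\pi(x)\leftarrow\pi_h(x)$ for $x\notin S$.\label{line:copy}

        Set $\Snew\leftarrow S^{\pi_h}$.

        Apply one $Q$-sweep on $\Snew$ to $\pi$.\label{line:task}

        Set $\pi(x)\leftarrow\pi_h(x)$ for $x\notin\Snew$.

        Set $S\leftarrow\Snew$.
    }
\end{algorithm}

\begin{theorem}[convergence of multi-agent dual policy iteration]
\label{thm:main}
Let ties be broken as in \textup{(T)}. For any initial policy and any agent orders, Algorithm~\ref{alg:dual} is well defined, and after finitely many iterations $(\pi_h,\pi)$ stays equal to a pair $(\pi_h^*,\pi^*)$ with $\pi^*\in\F$. Every deviation $\sigma\in\F$ from $\pi^*$ satisfies
\begin{equation}
    \label{eq:main}
    V^\sigma\leq V^{\pi^*}\ \text{on }S^*,\qquad V_h^\sigma\leq V_h^{\pi^*}\ \text{on }\X.
\end{equation}
In particular, $\pi^*$ is a generalized Nash equilibrium of both the induced game~\eqref{eq:induced} and problem~\eqref{eq:twofold}.
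\end{theorem}

\begin{proof}
\emph{Convergence.} Line~\ref{line:safety} does not involve $\pi$. By Lemma~\ref{lem:sweeps} with $D=\X$, the safety policy settles at some $\pi_h^*$ and $V_h^{\pi_h}$ never decreases, so $S\subseteq\Snew$ in every iteration. Suppose that $\pi$ preserves $S$ when an iteration begins, as it does initially. After Line~\ref{line:copy}, it preserves $\Snew$: it still maps $S$ into $S$, and elsewhere it follows $\pi_h$, which preserves $\Snew$. Hence Line~\ref{line:task} is well defined, and $\pi$ preserves $S$ when the next iteration begins. At the end of an iteration in which $\pi_h$ has settled, $S=S^*$ and $\pi=\pi_h^*$ outside $S^*$. From then on only Line~\ref{line:task} changes anything. By Lemma~\ref{lem:sweeps} with $D=S^*$, the task policy settles at some $\pi^*\in\F$.

\emph{Equilibrium.} Let $\sigma\in\F$ be a deviation from $\pi^*$. By \eqref{eq:stop} for $\pi^*$, Lemma~\ref{lem:comparison} applies with $D=S^*$ and $W=V^{\pi^*}$, and gives the first inequality in \eqref{eq:main}. For the second, we claim that for all $x\in\X$,
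\begin{equation}
    \label{eq:link}
    Q_h(x,\sigma(x);V_h^*)\leq V_h^*(x)=Q_h(x,\pi^*(x);V_h^*).
\end{equation}
If $x\in S^*$, both successor states lie in $S^*$, so all three terms are zero by \eqref{eq:flat}. If $x\notin S^*$, then $\pi^*(x)=\pi_h^*(x)$, so the claim is \eqref{eq:stop} and \eqref{eq:consistency} for $\pi_h^*$. Lemma~\ref{lem:comparison} with $D=\X$ and $W=V_h^*$, applied to $\sigma$ and to $\pi^*$, now gives $V_h^\sigma\leq V_h^*=V_h^{\pi^*}$. Summing \eqref{eq:main} with the weights in \eqref{eq:induced} and \eqref{eq:twofold} proves both equilibrium claims.
\end{proof}

\begin{remark}
The other convergence statements of \cite{li2024marl} follow at once. By \eqref{eq:stop} and Lemma~\ref{lem:comparison}, no deviation from $\pi_h^*$ raises the safety value at any state, which is \cite[Theorem~1]{li2024marl}. Moreover, the argument for the equality in \eqref{eq:link} applies to the current pair $(\pi_h,\pi)$ at the end of every iteration. Thus $V_h^\pi=V_h^{\pi_h}$ at those times, and the two policies have the same non-shrinking CIS, which is \cite[Proposition~3]{li2024marl}.
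\end{remark}

\begin{remark}
Some condition on ties is needed for the policies to converge. Take one state, one agent with two actions, and $r=h=0$. A rule that always selects the other action in a tie alternates forever.
\end{remark}

\begin{remark}
The proof also covers the extension to stochastic dynamics mentioned in \cite{li2024marl}. There $V^\pi$ is an expectation, and the infimum defining $V_h^\pi$ also runs over all possible trajectories. Replace $W(f(x,u))$ by the expected value of $W$ at the next state in $Q$, and by its minimum over the possible next states in $Q_h$. Read $f(x,u)\in D$ as saying that all possible next states lie in $D$. Then \eqref{eq:flat} and \eqref{eq:consistency} still hold. The right side of \eqref{eq:slope} becomes $c$ times a number between the least and greatest values of $W'-W$ over the possible next states, which is all that Lemma~\ref{lem:comparison} uses. The rest is unchanged.
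\end{remark}

\section{Conclusion}

We gave an elementary proof of Li and Azizan's convergence theorem for multi-agent dual policy iteration. For one agent and $h=0$, the theorem reduces to the finite termination and optimality of ordinary policy iteration, and our two lemmas are essentially a proof of that special case. The expanding CIS and the two-fold objective then take one further paragraph each.

\begin{thebibliography}{99}

\bibitem{li2024marl}
Z.~Li and N.~Azizan, ``Safe multi-agent reinforcement learning with convergence to generalized Nash equilibrium,'' arXiv:2411.15036, 2024.

\bibitem{howard1960}
R.~A. Howard, \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem{denardo1967}
E.~V. Denardo, ``Contraction mappings in the theory underlying dynamic programming,'' \emph{SIAM Review}, vol.~9, no.~2, pp.~165--177, 1967.

\bibitem{bertsekas2018abstract}
D.~P. Bertsekas, \emph{Abstract Dynamic Programming}, 2nd~ed. Athena Scientific, 2018.

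\bibitem{bertsekas2019rollout}
D.~P. Bertsekas, ``Multiagent rollout algorithms and reinforcement learning,'' arXiv:1910.00120, 2019.

\bibitem{bertsekas2020vi}
D.~P. Bertsekas, ``Multiagent value iteration algorithms in dynamic programming and reinforcement learning,'' \emph{Results in Control and Optimization}, vol.~1, art.~100003, 2020.

\bibitem{li2024dual}
Z.~Li, C.~Hu, Y.~Wang, Y.~Yang, and S.~E. Li, ``Safe reinforcement learning with dual robustness,'' arXiv:2309.06835, 2023.

\bibitem{yang2023feasible}
Y.~Yang \emph{et al.}, ``Feasible policy iteration for safe reinforcement learning,'' arXiv:2304.08845, 2023.

\bibitem{rao2026unified}
N.~A. Rao, R.~Karegoudra Jayanth, B.~Eysenbach, and J.~Fern\'andez Fisac, ``A unified Bellman operator for safety-critical reinforcement learning,'' arXiv:2610.12420, 2026.

\bibitem{xue2022}
B.~Xue and N.~Zhan, ``Robust invariant sets computation for discrete-time perturbed nonlinear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~2, pp.~1053--1060, 2022.

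\bibitem{theiler2026}
S.~Theiler and Y.~Kantaros, ``Pick two: Soundness, depth, and contraction in learned Hamilton--Jacobi safety values,'' arXiv:2612.35355, 2026.

\bibitem{facchinei2010}
F.~Facchinei and C.~Kanzow, ``Generalized Nash equilibrium problems,'' \emph{Annals of Operations Research}, vol.~175, pp.~177--211, 2010.

\end{thebibliography}

\end{document}
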